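# A Stam Inequality for Generalized Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest expected value of the score matching loss is minus the Fisher information, a quantity governed by the Cramér–Rao and Stam inequalities. We ask whether the generalized score matching loss for counts of Xu, Scealy, Wood and Zou has the same structure, and show that it does. Its minimum determines a quantity $N(X)$, finite for every integer-valued $X$, such that $N(X)\le \operatorname{Var}X$ and $N(X+Y)\ge N(X)+N(Y)$ for independent summands. Symmetric binomial laws give equality in both. For IID sums with span one, $N(S_n)/n$ increases to the variance $\sigma^2$, whether finite or not. Under a fourth moment, $n\sigma^2-N(S_n)\to\mu_3^2/(2\sigma^4)$, where $\mu_3$ is the third central moment. No other smooth nearest-neighbour scoring rule has a Stam inequality that is sharp on these binomial laws. As an application, we find the exact limiting amount of information that generalized score matching loses to maximum likelihood on aggregated counts.

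## 1 Introduction

Score matching (Hyvärinen, 2005) fits a density without its normalizing constant. At the true density its expected loss is $-I$, where $I=\int (q')^2/q$. In the family proportional to $q(y)e^{\theta y}$, an observation carries information $\operatorname{Var}X$ for maximum likelihood and $1/I(X)$ for score matching. The inequalities

$$
\frac1{I(X)}\le \operatorname{Var}X,\qquad \frac1{I(X+Y)}\ge\frac1{I(X)}+\frac1{I(Y)}
$$

therefore describe what score matching loses and how the loss behaves under addition. The second is due to Stam (1959), and both are equalities for Gaussian laws. Along the central limit theorem the standardized information decreases (Artstein et al., 2004; Madiman and Barron, 2007). If it is ever finite, it converges to the Gaussian value (Johnson and Barron, 2004), with an expansion given by Bobkov et al. (2014).

For counts, Xu et al. (2022) compare the ratios $p(y+1)/p(y)$ of the model and the data after applying the map $t(v)=1/(1+v)$ of Hyvärinen (2007). They use this map to avoid division by zero, and their Theorem 1 sets aside a constant that depends only on the data distribution. That constant occupies the place of $I$. Does it obey the same inequalities? If so, which law replaces the Gaussian, and does the choice of $t$ matter?

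The closest earlier result is the Stam inequality of Papathanasiou (1993) and Kagan (2001) for $\sum_y\{q(y-1)-q(y)\}^2/q(y)$, which is sharp for Poisson laws. This sum is infinite whenever the support has a gap or a largest point, so the inequality says nothing about bounded variables. The scaled information of Kontoyiannis et al. (2005) is also designed for Poisson limits. Gibilisco et al. (2008) treat cyclic groups, and Nishiyama (2019) compares a Hellinger-type information with variance and entropy. Gavalakis and Kontoyiannis (2021) prove convergence of entropy for lattice sums, using Bernoulli smoothing and the continuous Fisher information. On the statistical side, Koehler et al. (2023) bound the efficiency of score matching through isoperimetric constants, and Nagai and Yano (2026) give a criterion for exact efficiency.

To our knowledge the following results are new:

1. a sharp Stam inequality for all integer-valued variables, belonging to a family that has Kagan's inequality as an endpoint;
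2. monotone convergence of the associated information for lattice sums, with the exact second-order term;
3. a characterization of the loss of Xu et al. by this inequality;
4. the resulting information bounds and exact limiting information loss for their estimator.

Section 2 defines the information and Section 3 states the theorems. Section 4 applies them to Conway–Maxwell–Poisson (CMP) regression, and Section 5 gives some numerical values. All proofs are in the Appendix.

## 2 The Information Behind Generalized Score Matching

Let $X$ be integer-valued with mass function $q$, and write $\Delta f(y)=f(y+1)-f(y)$. For a mass function $p$ put

$$
\pi_p(y)=t\left(\frac{p(y)}{p(y-1)}\right)=\frac{p(y-1)}{p(y-1)+p(y)}.
$$

The loss of Xu et al. (2022) is

$$
\rho_{\rm GSM}(y;p)=\pi_p(y+1)^2+\pi_p(y)^2-2\pi_p(y+1). \tag{2.1}
$$

Throughout, $B$ is an independent Bernoulli$(1/2)$ variable and $W=X+B$. Then $\pi_q(W)=\mathbb P(B=1\mid W)$ and $\mathbb E\rho_{\rm GSM}(X;p)=2\mathbb E\{\pi_p(W)-B\}^2-1$. Set $u=2\pi_q-1$ on the support of $W$, and $u=0$ elsewhere. The minimum expected loss is $-\{1+\kappa(X)\}/2$, where

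$$
\kappa(X)=\mathbb E\,u(W)^2=\frac12\sum_y\frac{\{q(y)-q(y-1)\}^2}{q(y)+q(y-1)}\in(0,1] \tag{2.2}
$$

and $0/0=0$. This is half the triangular, or Vincze–Le Cam, discrimination between $X$ and $X+1$. Our counterpart of $1/I$ is

$$
N(X)=\frac14\left\{\frac1{\kappa(X)}-1\right\}. \tag{2.3}
$$

Three examples indicate its scale.

**Example 2.1 (Symmetric binomial).** We call any integer translate of ${\rm Bin}(m,1/2)$, $m\ge0$, symmetric binomial. For ${\rm Bin}(m,1/2)$ we have $\pi_q(y)=y/(m+1)$. Hence $\kappa=1/(m+1)$ and $N=m/4=\operatorname{Var}X$.

**Example 2.2 (Bernoulli).** A Bernoulli variable with variance $v$ has $\kappa=1-2v$, so $N=v/(2-4v)\ge v/2$.

**Example 2.3 (Edges and gaps).** The uniform law on $m$ consecutive integers has $N=(m-1)/4$, while its variance is $(m^2-1)/12$. A law has $N=0$ exactly when its support contains no two consecutive integers.

## 3 The Stam Inequality and Its Consequences

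### 3.1 Sharp inequalities for independent summands

For functions $f,g$ that are square integrable under the law of $W$, let

$$
V_X(f,g)=\frac12\sum_{b=0}^1\operatorname{Cov}\{f(X+b),g(X+b)\},\qquad V_X(f)=V_X(f,f).
$$

**Proposition 1.** *For every integer-valued $X$,*

$$
N(X)=\min\{V_X(f):\ \mathbb E\Delta f(X)=1\}, \tag{3.1}
$$

*and the bounded function $u/(2\kappa)$ is a minimizer. Moreover $N(X)\le\operatorname{Var}X$, with equality if and only if $X$ is symmetric binomial.*

**Theorem 1.** *For independent integer-valued $X$ and $Y$,*

$$
N(X+Y)\ge N(X)+N(Y). \tag{3.2}
$$

*If both supports are intervals of at least two integers, equality holds if and only if both laws are symmetric binomial.*

*More generally, let $X_1,\dots,X_n$ be independent and integer-valued. If the weights $c_A\ge0$, $A\subset\{1,\dots,n\}$, satisfy $\sum_{A\ni i}c_A\le1$ for every $i$, then*

$$
N\Big(\sum_{i=1}^nX_i\Big)\ge\sum_Ac_A\,N\Big(\sum_{i\in A}X_i\Big). \tag{3.3}
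$$

The inequalities need no moment or support condition. Once (3.1) is available, they follow from a classical projection argument, used by Kagan (2002) for Pitman estimators and by Madiman and Barron (2007) for Fisher information. The same argument applies to each coordinate step in $\mathbb Z^d$, and hence to each term of the multivariate loss of Xu et al.

*Remark.* Take $B$ to be Bernoulli$(\alpha)$ and give the two terms of $V_X$ the weights $1-\alpha$ and $\alpha$. The same proofs show that $1/J_\alpha-\alpha(1-\alpha)$ satisfies (3.3), where

$$
J_\alpha=\sum_y\frac{\{q(y-1)-q(y)\}^2}{\alpha q(y-1)+(1-\alpha)q(y)}.
$$

Fatou's lemma and the bound $J_\alpha\le J_0/(1-\alpha)$ give $J_\alpha\to J_0$ as $\alpha\downarrow0$. This recovers the inequality of Papathanasiou and Kagan.

### 3.2 Behaviour along the central limit theorem

Let $X_1,X_2,\dots$ be IID and integer-valued, with variance $\sigma^2\le\infty$ and partial sums $S_n$. When they exist, $\mu$ is the mean and $\mu_3$ the third central moment. We use two conditions.

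**(C1)** The differences between support points of $X_1$ have greatest common divisor one.

**(C2)** $\mathbb EX_1^4<\infty$.

Condition (C1) cannot be dropped, because without it $N(S_n)=0$ for all $n$.

**Theorem 2.** *The sequence $N(S_n)/n$ is nondecreasing. Under Condition (C1) its limit is $\sigma^2\in(0,\infty]$.*

**Theorem 3.** *Under Conditions (C1) and (C2),*

$$
n\sigma^2-N(S_n)\longrightarrow\frac{\mu_3^2}{2\sigma^4}.
$$

The constant agrees with the one that Bobkov et al. (2014) obtain for densities by Edgeworth expansion. Our proofs use no such expansion. They build on the idea of Brown (1982) and Johnson and Barron (2004) that a nearly additive function of a sum is nearly linear; see also Johnson (2020).

### 3.3 Uniqueness of the loss

The loss (2.1) is one of the nearest-neighbour proper scoring rules of Dawid et al. (2012). We consider the translation-invariant rules generated by functions of the following kind.

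**(C3)** The function $\varphi$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, with $\varphi''>0$ and $\varphi(1/2)=\varphi'(1/2)=0$.

The values at $1/2$ are only a normalization. With $\pi=\pi_p(y)$ and $\pi_+=\pi_p(y+1)$, the rule is

$$
\rho_\varphi(y;p)=-\tfrac12\{\varphi(\pi_+)+(1-\pi_+)\varphi'(\pi_+)+\varphi(\pi)-\pi\varphi'(\pi)\}, \tag{3.4}
$$

with limits taken at the endpoints. Its minimum expected value is $-K_\varphi(X)$, where $K_\varphi(X)=\mathbb E\varphi\{\pi_q(W)\}$. The Jensen–Shannon and squared Hellinger distances between $X$ and $X+1$ arise in this way. The choice $\varphi(s)=(2s-1)^2$ gives $K_\varphi=\kappa$ and $\rho_\varphi=1+2\rho_{\rm GSM}$.

**Theorem 4.** *Under Condition (C3), the following are equivalent.*

*(a) There is a strictly decreasing $\Phi:(0,\infty)\to\mathbb R$ such that*

$$
\Phi\{K_\varphi(X+Y)\}\ge\Phi\{K_\varphi(X)\}+\Phi\{K_\varphi(Y)\}
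$$

*for all independent finitely supported $X$ and $Y$, with equality when both are symmetric binomial.*

*(b) $\varphi(s)=c(2s-1)^2$ for some $c>0$.*

### 3.4 Efficiency of the estimator

Suppose that $q$ belongs to a family $p(y\mid\theta)\propto p_0(y)e^{\theta y}$, has finite variance and has $N(X)>0$. For $j=1,2$, define

$$
\psi_j(y)=\{1-u(y+1)\}\{1-u(y+1)^2\}^{j-1}-\{1+u(y)\}\{1-u(y)^2\}^{j-1}.
$$

Since $\partial_\theta\pi=-\pi(1-\pi)$, the $\theta$-derivative of $\rho_{\rm GSM}$ at $q$ is $\psi_2/4$. That of the logistic variant $-\log\pi_+-\log(1-\pi)$ is $\psi_1/2$. Their Godambe informations, the reciprocals of the sandwich variances, are

$$
G_j(X)=\frac{\operatorname{Cov}\{\psi_j(X),X\}^2}{\operatorname{Var}\psi_j(X)}.
$$

The Fisher information for $\theta$ is $\operatorname{Var}X$.

In a regression with $\theta_i=\boldsymbol x_i^\top\boldsymbol\beta$ and responses $Y_i$, the optimally weighted estimating equations have information $\sum_iG_j(Y_i)\boldsymbol x_i\boldsymbol x_i^\top$. Maximum likelihood has information $\sum_i\operatorname{Var}(Y_i)\boldsymbol x_i\boldsymbol x_i^\top$. Bounds on $G_j$ thus apply to every design. Equal weights can lose more when the responses differ in scale.

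**Proposition 2.** *With $N=N(X)$, we have $G_1(X)\ge N$ and $G_2(X)\ge4N^2/(1+8N)$. Furthermore,*

$$
\operatorname{Var}X-G_2(X)\le\Big[(\operatorname{Var}X-N)^{1/2}+\kappa^{-1}\{\mathbb Eu(W)^4\}^{1/2}\Big]^2. \tag{3.5}
$$

Together with Theorem 1, this bounds the information in a total count from below in terms of its independent parts. For identical parts the limiting loss can be computed.

**Theorem 5.** *Let $j\in\{1,2\}$. If Condition (C1) holds and $\sigma^2<\infty$, then $G_j(S_n)/(n\sigma^2)\to1$. If Condition (C2) also holds, then*

$$
n\sigma^2-G_j(S_n)\longrightarrow\frac{\mu_3^2}{2\sigma^4}.
$$

Thus, on a count that aggregates many units of skewness $\gamma=\mu_3/\sigma^3$, generalized score matching loses the information of $\gamma^2/2$ units.

## 4 Case Study: Conway–Maxwell–Poisson Regression

The CMP law, the main count example of Xu et al., has mass proportional to $\lambda^y/(y!)^\nu$. For integer $\nu$ it is a limit of sums of independent Bernoulli variables, which gives bounds that are uniform in both parameters.

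**Proposition 3.** *Let $X$ be a finite sum of independent Bernoulli variables, or a CMP variable with $\lambda>0$ and integer $\nu\ge1$. If its variance is $\sigma^2>0$, then*

$$
\max(\sigma^2/2,\ \sigma^2-1)\le N(X)\le G_1(X)\le\sigma^2,
$$

*and $G_2(X)\ge\sigma^2-C$ for an absolute constant $C$.*

In CMP regression with known integer dispersion, the optimally weighted logistic variant therefore keeps at least half of the Fisher information, for every design and every $\boldsymbol\beta$. Its information deficit is at most $\sum_i\boldsymbol x_i\boldsymbol x_i^\top$, however large the counts are. For the loss (2.1), optimally weighted, the deficit is at most $C$ times this matrix.

## 5 Numerical Illustration

Table 1 evaluates (2.2) directly for three summand distributions. Each row increases to one by Theorem 2. The last row shows that a gap in the support can slow the convergence considerably.

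**Table 1.** Values of $N(S_n)/(n\sigma^2)$.

| Law of $X_1$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| Bernoulli$(1/3)$ | 0.900 | 0.926 | 0.942 | 0.953 |
| Uniform on $\{0,1,2\}$ | 0.750 | 0.913 | 0.972 | 0.989 |
| Uniform on $\{0,2,3\}$ | 0.080 | 0.161 | 0.285 | 0.443 |

## 6 Conclusion

The minimum of the generalized score matching loss defines an information on the integers with exact Cramér–Rao and Stam inequalities and a monotone central limit theorem. The symmetric binomial law plays the part of the Gaussian, and no other rule in the class (C3) has a Stam inequality that is sharp on these laws.

Our efficiency results concern the natural parameter. They do not cover estimation of the CMP dispersion, and Proposition 3 does not cover non-integer $\nu$.

## Appendix

We use the Hoeffding decomposition. A square integrable function $F$ of independent variables is an orthogonal sum $\sum_DF_D$ over sets of indices, and $\mathbb E(F\mid X_i,\,i\in A)=\sum_{D\subset A}F_D$. We write $\iota(y)=y$ and omit the subscript of $V$ when it is clear. The constant $C$ may change from line to line but does not depend on $n$.

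**Proof of Proposition 1.** We have $\mathbb Eu(W)=0$ and

$$
\mathbb E\Delta f(X)=2\mathbb E\{u(W)f(W)\},\qquad
\operatorname{Cov}\{f(W),g(W)\}=V(f,g)+\tfrac14\mathbb E\Delta f(X)\,\mathbb E\Delta g(X). \tag{A.1}
$$

The second identity follows by conditioning on $B$. If $\mathbb E\Delta f(X)=1$, the Cauchy–Schwarz inequality gives $1\le4\kappa\{V(f)+1/4\}$. Equality holds exactly when $f-u/(2\kappa)$ is constant on the support of $W$. This proves (3.1).

The bound $N\le\operatorname{Var}X$ is strict for infinite variance, and otherwise follows by taking $f=\iota$. In the case of equality, $\pi_q$ is affine with positive slope on the support of $W$. As $0\le\pi_q\le1$, this support is bounded.

Translate so that the first run of consecutive support points of $X$ is $\{0,\dots,m\}$. Then $\pi_q(0)=0$ and $\pi_q(m+1)=1$. Hence $\pi_q(y)=y/(m+1)$ and there are no further support points. It follows that $q(y)/q(y-1)=(m+1-y)/y$, so $X\sim{\rm Bin}(m,1/2)$. Example 2.1 gives the converse. ∎

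When $\operatorname{Var}X<\infty$, define

$$
r(y)=y-\mathbb EW-\frac{u(y)}{2\kappa},\qquad d=\operatorname{Var}X-N(X). \tag{A.2}
$$

Then $\mathbb Er(W)=\mathbb E\Delta r(X)=0$, so $\mathbb Er(X)=\mathbb Er(X+1)=0$. By (A.1), $V(u,g)=0$ whenever $\mathbb E\Delta g(X)=0$. Therefore

$$
d=V(r)=V(r,\iota)=\mathbb Er(W)^2. \tag{A.3}
$$

Since $|u|\le1$, and one of $2\kappa|W-\mathbb EW|$ and $2\kappa|r(W)|$ is at least $|u(W)|/2$, we also have

$$
u(W)^4/\kappa^2\le256\,\kappa^2(W-\mathbb EW)^4+16\,r(W)^2. \tag{A.4}
$$

A subscript $n$ on $W,u,\kappa,r$ or $d$ refers to $X=S_n$.

**Proof of Theorem 1.** Let $S_A=\sum_{i\in A}X_i$, let $S$ be the full sum, and let $f$ be the bounded minimizer in (3.1) for $S$. Put $f_A(z)=\mathbb Ef(z+S_{A^c})$. Then $\mathbb E\Delta f_A(S_A)=1$, so $V_{S_A}(f_A)\ge N(S_A)$. For $F=f(S+b)$,

$$
\sum_Ac_A\operatorname{Var}f_A(S_A+b)=\sum_{D\ne\emptyset}\Big(\sum_{A\supset D}c_A\Big)\mathbb EF_D^2\le\operatorname{Var}F.
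$$

Averaging over $b=0,1$ proves (3.3), and hence (3.2).

Suppose that equality holds in (3.2) and that both supports are intervals of at least two points. For both values of $b$, the interaction term of $f(X+Y+b)$ vanishes. Thus $\Delta^2f(x+y+b)=0$ whenever $x,x+1$ are support points of $X$ and $y,y+1$ are support points of $Y$. So $f$ is affine on the support of $X+Y+B$, with slope one.

As $f$ is bounded, both supports are finite, and $N(X+Y)=\operatorname{Var}X+\operatorname{Var}Y$. Proposition 1 now forces both laws to be symmetric binomial. The converse follows from Example 2.1. ∎

**Proof of Theorem 2.** Apply (3.3) to the $n$-element subsets of $\{1,\dots,n+1\}$, with $c_A=1/n$. This gives monotonicity. Let $L\le\sigma^2$ be the limit. It remains to show, under (C1), that $L<\infty$ implies $\sigma^2\le L$.

Let $\mathcal S$ be the support of $X_1$ and $f_n$ the minimizer for $S_n$. Put

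$$
m_{n,b}=\mathbb Ef_n(S_n+b),\qquad g_{n,k}(z)=\mathbb Ef_n(z+S_{n-k}),\qquad v_{n,b}(x)=g_{n,1}(x+b)-m_{n,b}.
$$

Then $m_{n,1}-m_{n,0}=1$ and $\mathbb Ev_{n,b}(X_1)=0$. The first-order Hoeffding terms give $\frac12\sum_b\mathbb Ev_{n,b}(X_1)^2\le L$. Along a subsequence, $v_{n,b}\to v_b$ pointwise on $\mathcal S$ for both $b$. Uniform integrability and Fatou's lemma give

$$
\mathbb Ev_b(X_1)=0,\qquad \tfrac12\sum_b\mathbb Ev_b(X_1)^2\le L. \tag{A.5}
$$

Fix $k\ge2$. For $2\le j\le k\le n$ we have $\binom kj/\binom nj\le\binom k2/\binom n2$. Comparing Hoeffding terms of order at least two yields

$$
\mathbb E\Big\{g_{n,k}(S_k+b)-m_{n,b}-\sum_{i\le k}v_{n,b}(X_i)\Big\}^2\le\frac{k(k-1)}{n(n-1)}\,2nL\longrightarrow0.
$$

Hence, along the subsequence and for all $x_1,\dots,x_k\in\mathcal S$,

$$
g_{n,k}(x_1+\dots+x_k+b)-m_{n,b}\longrightarrow\sum_{i\le k}v_b(x_i). \tag{A.6}
$$

For given $k$ and $b$, the right side therefore depends only on $\sum_ix_i$.

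If $x<x'<x''$ lie in $\mathcal S$, then $(x''-x)x'=(x''-x')x+(x'-x)x''$, and each side is a sum of $x''-x$ support points. It follows that $v_b$ is affine on $\mathcal S$, say $v_b(x)=c_bx+a_b$.

By (C1), some $S_l$ charges two consecutive integers. For $k=2l$, the sum $S_k$ then charges three consecutive integers $z_0,z_0+1,z_0+2$. For $z\in\{z_0,z_0+1\}$, evaluate $g_{n,k}(z+1)$ by (A.6), once with $b=1$ and once with $b=0$. This gives

$$
1+c_1z+ka_1=c_0(z+1)+ka_0.
$$

The two values of $z$ show that $c_0=c_1$. The zero means in (A.5) then give $a_0=a_1$, so $c_0=c_1=1$. Now (A.5) says that $\sigma^2\le L$. ∎

**Lemma 1.** *Assume (C1) and $\sigma^2<\infty$. Then $4n\sigma^2\kappa_n\to1$. For every continuous $\omega$ on $[-1,1]$,*

$$
\kappa_n^{-1}\,\mathbb E\big[u_n(W_n)^2\,\omega\{u_n(W_n)\}\big]\to\omega(0).
$$

*Proof.* The first claim and $d_n=o(n)$ follow from Theorem 2. By (A.2) and (A.3), $u_n(W_n)/\sqrt{\kappa_n}$ differs from $2\sqrt{\kappa_n}(W_n-\mathbb EW_n)$ by $o(1)$ in $L^2$. The squares of the latter variables are uniformly integrable, by the central limit theorem and convergence of second moments. Hence so are the variables $u_n(W_n)^2/\kappa_n$, which have mean one. Since $u_n(W_n)\to0$ in probability, the second claim follows. ∎

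The next lemma uses the Bernoulli part decomposition; see Davis and McDonald (1995).

**Lemma 2.** *Assume (C1) and $\sigma^2<\infty$. For large $n$, $j\in\{1,2\}$, $k\in\{2,3\}$ and integers $|x|\le2\sqrt n$,*

$$
|\mathbb E\Delta^kr_n(x+S_{n-j})|\le C(1+\sqrt{d_n})\,n^{-k/2}.
$$

*Proof.* Since $1/\kappa_n\le1+4n\sigma^2$, we have

$$
|r_n(y)|\le|y|+Cn,\qquad|\Delta^kr_n(y)|\le Cn. \tag{A.7}
$$

The law of some $S_l$ is a mixture that gives positive weight to the uniform law on two consecutive integers. Split $S_{n-j}$ into blocks of length $l$ and a remainder, and select the mixture components independently. For small $\delta>0$, the event $\mathcal E$ that at least $m=\lfloor\delta n\rfloor$ blocks are uniform has an exponentially small complement. By (A.7) the complement contributes a negligible amount.

Given $\mathcal E$, we can write $S_{n-j}=U+Z$, where $Z\sim{\rm Bin}(m,1/2)$ is independent of $U$. Let $P_m$ be the mass function of $Z$, and put $M=m+k$. Writing each difference as $\Delta f(y)=2\mathbb E\{(2B-1)f(y+B)\}$ gives

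$$
\mathbb E\Delta^kr_n(y+Z)=\sum_ir_n(y+i)\chi_k(i),\qquad \chi_k(i)=2^kP_M(i)\,Q_k(2i-M).
$$

Here $Q_k(s)$ is the conditional mean of a product of $k$ out of $M$ independent random signs, given that the $M$ signs sum to $s$:

$$
Q_2(s)=\frac{s^2-M}{M(M-1)},\qquad Q_3(s)=\frac{s^3-(3M-2)s}{M(M-1)(M-2)}.
$$

Take $y=x+U$. The indices with $|i-m/2|>m/4$ contribute an exponentially small amount, by (A.7), $|Q_k|\le1$ and $\mathbb E(|U|\mid\mathcal E)\le Cn$.

Fix a support point $x_0$ of $S_j$ and put $h=x-x_0$. For the remaining indices, with $z=(i-m/2)/\sqrt m$, the formulas above and the ratio $P_m(i)/P_m(i+1)=(i+1)/(m-i)$ give

$$
|\chi_k(i)|\le Cm^{-k/2}(1+|z|)^kP_m(i),\qquad \frac{P_m(i)}{P_m(i+h)}\le e^{C(1+|z|)}.
$$

The standardized binomial is sub-Gaussian, so over these indices $\sum_i\chi_k(i)^2/P_m(i+h)\le Cm^{-k}$. Also,

$$
\sum_i\mathbb E\{r_n(x+U+i)^2\mid\mathcal E\}P_m(i+h)\le\frac{\mathbb Er_n(S_n)^2}{\mathbb P(S_j=x_0)\,\mathbb P(\mathcal E)}\le Cd_n.
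$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 3.** Put $a=\mu_3/(2\sigma^4)$ and $d_*=\mu_3^2/(2\sigma^4)$.

*Part I: lower bound.* Let

$$
\tilde r_n(y)=\frac an\{(y-\mathbb EW_n)^2-\operatorname{Var}W_n\}.
$$

Then $\mathbb E\tilde r_n(W_n)=\mathbb E\Delta\tilde r_n(S_n)=0$. Thus $V(r_n,\tilde r_n)=V(\iota,\tilde r_n)=a\mu_3$, while $V(\tilde r_n)\to2a^2\sigma^4$ by (C2). Consequently,

$$
0\le\mathbb E\{r_n(W_n)-\tilde r_n(W_n)\}^2=d_n-d_*+o(1). \tag{A.8}
$$

*Part II: boundedness.* Put $s_n=1+\sqrt{d_n}$ and $h_n(x)=\mathbb Er_n(x+S_{n-1})$. The linear functional

$$
\Lambda(h)=\tfrac12\sum_b\mathbb E\{(X_1-\mu)h(X_1+b)\}-\sigma^2\,\mathbb E\Delta h(X_1)
$$

vanishes on affine functions and equals $\mu_3$ at $h(x)=x^2$. Let $e_n(x)=h_n(x)-h_n(0)-x\Delta h_n(0)$. By (A.3) and $\mathbb E\Delta h_n(X_1)=0$,

$$
d_n=n\Lambda(h_n)=\Lambda(ne_n). \tag{A.9}
$$

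The value $e_n(x)$ is a combination of the $\Delta^2h_n(i)$, $|i|\le|x|$, with nonnegative weights of total $x(x-1)/2$. Lemma 2 gives

$$
n|e_n(x)|\le Cs_nx^2,\qquad|x|\le2\sqrt n. \tag{A.10}
$$

The first-order Hoeffding terms give $\mathbb Eh_n(X_1+b)^2\le2d_n/n$. Apply this bound and (A.10) at two fixed support points to get $|h_n(0)|+|\Delta h_n(0)|\le Cs_n/\sqrt n$. Hence $\mathbb Ee_n(X_1+b)^2\le Cs_n^2/n$.

The contribution of $\{|X_1|>\sqrt n\}$ to (A.9) is therefore at most

$$
Cs_n\big[n\,\mathbb E\{(1+|X_1|)^2;\,|X_1|>\sqrt n\}\big]^{1/2}=o(s_n) \tag{A.11}
$$

in absolute value, by (C2). The rest is at most $Cs_n$ by (A.10). So $d_n\le C(1+\sqrt{d_n})$, and $d_n$ is bounded.

*Part III: upper bound.* Let $g_n(x)=\mathbb Er_n(x+S_{n-2})$. Pass to a subsequence along which $d_n\to\bar d=\limsup d_n$ and $n\Delta^2g_n(0)\to2\bar a$ for some finite $\bar a$. By Lemma 2 with $k=3$, $n\Delta^2g_n(x)\to2\bar a$ for every $x$.

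Next, $\Delta^2h_n(x)=\mathbb E\Delta^2g_n(x+X_1)$. On $\{|X_1|\le\sqrt n\}$ use Lemma 2 and bounded convergence. On the complement use (A.7) and $n^2\mathbb P(|X_1|>\sqrt n)\to0$. We obtain $n\Delta^2h_n(x)\to2\bar a$, and so $ne_n(x)\to\bar ax(x-1)$. By (A.9)–(A.11) and dominated convergence,

$$
\bar d=\bar a\mu_3.
$$

Let $X_1',X_2'$ be further independent copies. Each second-order Hoeffding term of $r_n(S_n+b)$ has variance

$$
\tfrac14\mathbb E\{g_n(X_1+X_2+b)-g_n(X_1'+X_2+b)-g_n(X_1+X_2'+b)+g_n(X_1'+X_2'+b)\}^2.
$$

The expression in braces, multiplied by $n$, tends pointwise to $2\bar a(X_1-X_1')(X_2-X_2')$. There are $\binom n2$ such terms, so Fatou's lemma gives $\bar d\ge2\bar a^2\sigma^4$. Thus $\bar d^{\,2}=\bar a^2\mu_3^2\le\bar d\,d_*$, and $\bar d\le d_*$. Together with (A.8), this proves the theorem. ∎

**Proof of Theorem 4.** Theorem 1 and Example 2.1 show that (b) implies (a). Assume (a), and write $K=K_\varphi$. Lemma 1 with $\omega(v)=\varphi\{(1+v)/2\}/v^2$ gives

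$$
nK(S_n)\to\frac{\varphi''(1/2)}{32\sigma^2} \tag{A.12}
$$

for finitely supported summands satisfying (C1).

Let $Z_m\sim{\rm Bin}(m,1/2)$ have mass function $P_m$, where $m\ge2$. Suppose that $X_1$ has support $\{0,\dots,m\}$ and variance less than $m/4$. By (A.12), $K(S_n)>K(Z_{nm})$ for large $n$. Therefore

$$
n\Phi\{K(X_1)\}\le\Phi\{K(S_n)\}<\Phi\{K(Z_{nm})\}=n\Phi\{K(Z_m)\},
$$

and $K(X_1)>K(Z_m)$.

It follows that the derivative of $K$ at $P_m$ is nonnegative in every direction $\eta$ on $\{0,\dots,m\}$ with $\sum_y\eta(y)=0$ and $\sum_y\eta(y)(y-m/2)^2<0$. By linearity, the gradient lies in the span of $1$ and $(y-m/2)^2$. Direct differentiation shows that its $y$th coordinate is $-\rho_\varphi(y;P_m)$. Hence

$$
-\rho_\varphi(y;P_m)=a_m+c_m(y/m-1/2)^2,\qquad 0<y<m,
$$

for some constants $a_m$ and $c_m$.

Take $y=\lfloor ms\rfloor$ with $0<s<1$. By (3.4) and Example 2.1, the left side tends to $\varphi(s)-(s-1/2)\varphi'(s)$ as $m\to\infty$. The cases $s=1/2$ and $s=1/4$ show that $a_m$ and $c_m$ converge, say to $a_\infty$ and $c_\infty$. Thus

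$$
\varphi(s)-(s-1/2)\varphi'(s)=a_\infty+c_\infty(s-1/2)^2.
$$

Differentiation shows that $\varphi''$ is constant, which gives (b). ∎

**Proof of Proposition 2.** Put $m_k=\mathbb E\{1-u(W)^2\}^k$, and write $\psi_j(X)=A_1(X+1)-A_0(X)$ for the two terms in the definition of $\psi_j$. We use

$$
\mathbb Eg(X+1)=\mathbb E[\{1+u(W)\}g(W)],\qquad \mathbb Eg(X)=\mathbb E[\{1-u(W)\}g(W)].
$$

These identities give

$$
\mathbb EA_1(X+1)=\mathbb EA_0(X)=m_j,\qquad \mathbb EA_1(X+1)^2+\mathbb EA_0(X)^2=2m_{2j-1},\qquad \mathbb E\{X\psi_j(X)\}=-m_j.
$$

The variance of a difference is at most twice the sum of the variances. Hence

$$
G_j\ge\frac{m_j^2}{4(m_{2j-1}-m_j^2)}.
$$

Since $m_1=1-\kappa=4N/(1+4N)$, the right side equals $N$ for $j=1$. For $j=2$, the inequalities $m_3\le m_2$ and $m_2\ge m_1^2$ bound it below by $m_1^2/\{4(1-m_1^2)\}=4N^2/(1+8N)$.

For (3.5), write $u=u(X)$ and $u_+=u(X+1)$. Then

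$$
\psi_1=-(u+u_+),\qquad\psi_2-\psi_1=u^2-u_+^2+u^3+u_+^3. \tag{A.13}
$$

By (A.2),

$$
R_j:=X-\mathbb EX+\frac{\psi_j}{4\kappa}=\frac{r(X)+r(X+1)}2+\frac{\psi_j-\psi_1}{4\kappa}. \tag{A.14}
$$

The first term on the right has $L^2$ norm at most $\sqrt d$, and $\mathbb E(\psi_2-\psi_1)^2\le16\,\mathbb Eu(W)^4$. Finally, $\operatorname{Var}X-G_2=\min_c\operatorname{Var}(X-c\psi_2)\le\operatorname{Var}R_2$. ∎

**Proof of Theorem 5.** Theorem 2 gives $d_n=o(n)$, and Lemma 1 gives $\mathbb Eu_n(W_n)^4/\kappa_n^2=o(n)$. The first claim follows from Proposition 2.

Now assume (C2). By Theorem 3 and (A.8), $r_n(W_n)-\tilde r_n(W_n)\to0$ in $L^2$. Put $T_n=S_n-n\mu$. The variables $T_n^4/n^2$ are uniformly integrable, by the central limit theorem and convergence of fourth moments. Hence so are $r_n(W_n)^2$ and, by (A.4), $n^2u_n(W_n)^4$.

In (A.13), $u$ and $u_+$ are $O_p(n^{-1/2})$, while $u_+-u=2\kappa_n\{1-\Delta r_n(S_n)\}=O_p(n^{-1})$. Therefore $n(\psi_2-\psi_1)\to0$ in probability, and by uniform integrability also in $L^2$. For both $j$, (A.14) becomes

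$$
R_j=a(T_n^2/n-\sigma^2)+o_{L^2}(1),\qquad a=\mu_3/(2\sigma^4).
$$

So $\operatorname{Var}R_j\to2a^2\sigma^4$ and $\operatorname{Cov}(R_j,T_n)=o(\sqrt n)$. As $\psi_j$ is proportional to $T_n-R_j$,

$$
n\sigma^2-G_j(S_n)=\frac{n\sigma^2\operatorname{Var}R_j-\operatorname{Cov}(R_j,T_n)^2}{\operatorname{Var}(T_n-R_j)}\longrightarrow2a^2\sigma^4=\frac{\mu_3^2}{2\sigma^4}.\qquad∎
$$

**Proof of Proposition 3.** *Part I: Bernoulli sums.* Let the summands have success probabilities $p_i$ and variances $v_i>0$. Theorem 1 and Example 2.2 give $N\ge\sigma^2/2$. To prove $d\le1$ we may assume $\sigma^2>1$.

Let $X^{i}$ and $X^{ij}$ denote the sum with the indicated terms removed. We have $\operatorname{Cov}\{r(X+b),X\}=\sum_iv_i\,\mathbb E\Delta r(X^i+b)$. Insert this in (A.3) and subtract $\sigma^2\mathbb E\Delta r(X)=0$ to obtain

$$
d=\sum_iv_i(\tfrac12-p_i)\,\mathbb E\Delta^2r(X^i).
$$

Put $D_{ij}^b=\mathbb E\Delta^2r(X^{ij}+b)$. For each $j\ne i$, $\mathbb E\Delta^2r(X^i)=(1-p_j)D_{ij}^0+p_jD_{ij}^1$. Averaging over $j$ with weights $v_j/(\sigma^2-v_i)$ gives

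$$
d=\sum_{i\ne j}v_iv_j\,\frac{1/2-p_i}{\sigma^2-v_i}\,\{(1-p_j)D^0_{ij}+p_jD^1_{ij}\}.
$$

The second-order Hoeffding terms give $d=V(r)\ge\frac14\sum_{i\ne j}v_iv_j\{(D_{ij}^0)^2+(D_{ij}^1)^2\}$. By the Cauchy–Schwarz inequality and $4(1/2-p_i)^2=1-4v_i$,

$$
d^2\le d\sum_i\frac{v_i(1-4v_i)}{\sigma^2-v_i}\le d\sum_i\frac{v_i}{\sigma^2}=d.
$$

Thus $d\le1$, and Proposition 2 gives the bounds on $G_1$.

Put $\tau^2=\sigma^2+1/4$. As $W$ is also a Bernoulli sum, $\mathbb E(W-\mathbb EW)^4\le3\tau^4+\tau^2\le7\tau^4$. Moreover, $1/\kappa=1+4N\ge2\tau^2$. By (A.4), $\mathbb Eu(W)^4/\kappa^2\le448+16$, and (3.5) gives the bound on $G_2$.

*Part II: CMP laws.* We use the theorem of Malo (1895): if the real polynomials $\sum a_yz^y$ and $\sum b_yz^y$ have only real zeros, and the zeros of the second have one sign, then $\sum a_yb_yz^y$ has only real zeros. By induction on $\nu$, the polynomial $\sum_y\binom My^\nu z^y$ has only negative zeros. The law proportional to $\binom My^\nu(\lambda/M^\nu)^y$ is therefore that of a Bernoulli sum.

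As $M\to\infty$ these weights converge to $\lambda^y/(y!)^\nu$, and they are dominated by that limit. Hence all moments converge, as do $\kappa$ and $\mathbb Eu(W)^4$. The bounds on $N$ and $\mathbb Eu(W)^4/\kappa^2$ from Part I pass to the limit, and Proposition 2 applies again. ∎
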